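# Minimax rates for sparse Hoeffding decompositions in RKHS: the price of overlapping interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ estimation of a regression function of $d$ independent variables whose Hoeffding decomposition has $s$ non-zero terms, each in the unit ball of a reproducing kernel Hilbert space (RKHS). The rate usually stated for this problem is that of sparse additive models, $s(\nu_n^2+\log d/n)$. We show that interactions add a third term. For Sobolev kernels it is $s(\Delta\log d/n)^\kappa$, where $\Delta$ is the largest number of terms sharing a variable and $\kappa$ depends on the smoothness and on the law of the inputs. The upper bound is attained by a polynomial-time estimator and only requires errors with bounded variance. For pairwise interactions, our oracle inequality is optimal up to constants, and the minimax risk under exact sparsity is determined up to a power of $\log\log d$ in the new term. This term can diverge while the other two vanish. As a consequence, the existing $L^2$ bounds for the RKHS ridge group sparse estimator cannot hold with constants free of $d$.

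## 1 Introduction

The data are $n$ independent copies $(X^{(i)},Y^{(i)})$ of a pair satisfying
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\quad E(\varepsilon^2\mid X)\le 1. \tag{1}$$
The coordinates of $X=(X_1,\dots,X_d)$ are independent and their laws are known. The function $m$ has a Hoeffding decomposition $m=\sum_v m_v(X_v)$, indexed by groups $v\subset\{1,\dots,d\}$. Sensitivity analysis aims at the terms $m_v$ and their variances. We assume that few terms matter and that each belongs to an RKHS $\mathcal H_v$. Let $s$ be their number, and let $\nu_n^2$ be the rate for estimating one of them.

Meier et al. (2009) treated additive models with Sobolev components of order $\alpha$ and obtained the rate $s(\log d/n)^{2\alpha/(2\alpha+1)}$. Koltchinskii and Yuan (2010) obtained the smaller rate
$$s\Big(\nu_n^2+\frac{\log d}{n}\Big) \tag{2}$$
for globally bounded classes. Raskutti et al. (2012) removed global boundedness for additive models and proved that (2) is minimax for them.

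Rates of the same form are known with interactions, under additional assumptions. Suzuki and Sugiyama (2013) and Tan and Zhang (2019) combine a sup-norm condition with a restriction on $s$. Yang and Tokdar (2015) let each variable enter a bounded number of terms. Bhattacharya et al. (2024) assume that $m$ is bounded.

Huet and Taupin (2017), for Gaussian errors, and Kamari, Huet and Taupin (2020), for a family of light-tailed errors, stated a bound of the form (2) for the ridge group sparse estimator. They allow arbitrary bounded kernels, input laws and interactions, and they do not assume global boundedness.

We ask what the best possible rate is in that setting, and we find that it is not (2). It depends on the *degree* $\Delta$, the largest number of active groups that contain the same variable.

- For every bounded kernel and interactions of fixed order, the rate $s(\nu_n^2+\Delta\log(dn)/n)$ is attainable under (1) alone.
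- For Sobolev kernels of order $\alpha$, and inputs whose least likely interval of length $h$ has probability of order $h^\beta$, the optimal rate is
$$s\Big\{\nu_n^2+\frac{\log d}{n}+\Big(\frac{\Delta\log d}{n}\Big)^{\kappa}\Big\},\qquad \kappa=1+\frac{2\alpha-1}{\beta}.$$
Theorem 2 gives the precise statement, including the logarithmic gaps that remain in the last term.

The exponent $\kappa$ cannot be read from the decay of the eigenvalues, which is the same for all $\beta$.

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 explains the arguments and their origin. Sections 5 to 7 contain the proofs.

## 2 Meta-modelling and the iterated thresholding estimator

### 2.1 RKHS construction

We use the ANOVA kernels of Durrande et al. (2013). Each variable $X_a$ comes with a measurable kernel $k_{0a}$ whose RKHS $\mathcal H_{0a}$ is separable and consists of centered functions. We normalize it so that $k_{0a}(x,x)\le1$. The space $\mathcal H_v$ has kernel $k_v=\prod_{a\in v}k_{0a}$, and $\mathcal H_\emptyset=\mathbb R$. A function of $\mathcal H_v$ integrates to zero in each variable of $v$, so these spaces are orthogonal in $L^2(P_X)$.

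Let $\mathcal P$ be the set of groups with at most $r$ elements, including $\emptyset$, and let $\mathcal H=\bigoplus_{v\in\mathcal P}\mathcal H_v$. Throughout, $n,d\ge2$ and
$$L=\log(n|\mathcal P|).$$

Let $\omega_{v,\ell}$ be the positive eigenvalues of $k_v$ and $\phi_{v,\ell}$ its orthonormal eigenfunctions. Both are products of their univariate counterparts. We identify functions that agree almost surely, so that $\|\sum_\ell c_\ell\phi_{v,\ell}\|_{\mathcal H_v}^2=\sum_\ell c_\ell^2/\omega_{v,\ell}$. The normalization gives
$$\sum_\ell\omega_{v,\ell}\phi_{v,\ell}^2\le1,\qquad \|f\|_\infty\le\|f\|_{\mathcal H_v}. \tag{3}$$
For $t>0$, put
$$E_v(t)=\operatorname{span}\{\phi_{v,\ell}:\omega_{v,\ell}>t^2\},\qquad |f|_t^2=\|f\|_2^2+t^2\|f\|_{\mathcal H_v}^2 .$$

### 2.2 Sparsity and degree

Let $\mathcal F$ be the set of $f\in\mathcal H$ with $\|f_v\|_{\mathcal H_v}\le1$ for all $v$, and let $S_f=\{v:f_v\ne0\}$. For integers $1\le\Delta\le s$, define
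$$\mathcal F(s,\Delta)=\Big\{f\in\mathcal F:\ |S_f|\le s,\ \max_a|\{v\in S_f:a\in v\}|\le\Delta\Big\}.$$
Taking $\Delta=s$ leaves the degree unconstrained.

To allow approximate sparsity at a level $\rho>0$, we count the group $v$ with weight $w_v(f)=\min(1,|f_v|_\rho^2/\rho^2)$. The corresponding class is
$$\mathcal F_\rho(s,\Delta)=\Big\{f\in\mathcal F:\ \sum_v w_v(f)\le s,\ \max_a\sum_{v\ni a}w_v(f)\le\Delta\Big\}.$$
It contains $\mathcal F(s,\Delta)$ for every $\rho$.

### 2.3 Iterated thresholding procedure and associated estimator

The only tuning parameter is $\rho>0$. Let $J$ be the smallest integer $J\ge0$ with $2^J\rho\ge1$, and put $t_j=2^{J-j}\rho$. Take disjoint subsamples of sizes
$$n_j=\Big\lfloor\frac n{2J}+\frac{n}{4(J-j+1)^2}\Big\rfloor,\qquad j=1,\dots,J,$$
whose sum is less than $n$. Start from $f^0=0$. At stage $j$, do the following for every $v\in\mathcal P$.

1. On the $j$-th subsample, form the vectors
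$$Z_i=\big(Y^{(i)}-f^{j-1}(X^{(i)})\big)\big(\phi_{v,\ell}(X^{(i)})\big)_{\ell:\,\omega_{v,\ell}>t_j^2}.$$
Estimate their mean by the estimator of Theorem 3 below, with $x=2L$. Let $\widehat\mu_v\in E_v(t_j)$ be the function with the estimated coordinates.
2. Put $z_v=f_v^{j-1}+\widehat\mu_v$. Set $f^j_v=z_v$ if $\|z_v\|_2>2t_j$, and $f_v^j=0$ otherwise.

The estimator is $\widehat f=f^J$. Given the eigenfunctions, its cost is polynomial in $n$ and $|\mathcal P|$.

## 3 Risk upper and lower bounds

Put $D(t)=\max_v\dim E_v(t)$ and
$$\nu_n=\inf\{t>0:D(t)\le nt^2\},\qquad \lambda_n^2=\nu_n^2+L/n .$$
Up to a constant, $\nu_n$ is at most the largest of the critical rates $\nu_{n,v}$ of Kamari et al. (2020).

For $\kappa\ge1$ we consider the following condition on the univariate eigenfunctions.

**(A$_\kappa$)** There is a constant $A$ such that $\sum_{\ell:\,\omega_{a,\ell}>t^2}\phi_{a,\ell}^2\le At^{-2/\kappa}$ for all $a$ and all $0<t\le1$.

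This is a form of the sup-norm condition of Steinwart et al. (2009). By (3), condition (A$_1$) always holds with $A=1$. We write $L_1=L$, and $L_\kappa=L+\log^{r-1}n$ for $\kappa>1$.

**Theorem 1.** *There are positive constants $C_1$ and $c_1\le 1/2$ with the following property. Suppose that one of these conditions holds.*

*(a) Condition (A$_\kappa$) is satisfied, $s\lambda_n^2\log n\le c_1$, and*
$$\rho^2\ge C_1\big\{\lambda_n^2+(\Delta L_\kappa/n)^\kappa\big\}.$$
*Here $C_1$ and $c_1$ depend only on $r$, $A$ and $\kappa$.*

*(b) We have $\rho^2\ge C_1(\nu_n^2+sL/n)$. Here $C_1$ is universal, and $r=d$ is allowed.*

*Then, for every $m\in\mathcal F_\rho(s,\Delta)$, with probability at least $1-1/n$,*
$$\|\widehat f_v-m_v\|_2^2\le10\min\big(\rho^2,\|m_v\|_2^2\big)\qquad\text{for all }v\in\mathcal P. \tag{4}$$
*On the same event,*
$$\|\widehat f-m\|_2^2\le10\inf_{f\in\mathcal H}\big\{\|m-f\|_2^2+|S_f|\rho^2\big\}\le10s\rho^2 . \tag{5}$$

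**Remark 1.** With $\kappa=1$, part (a) gives the rate $s(\nu_n^2+\Delta L/n)$ for all bounded kernels and all input laws. The additive rate therefore extends to interactions of bounded degree. With all $2^d$ groups, part (b) gives $s\nu_n^2+s^2(d+\log n)/n$.

**Remark 2.** Inequality (4) controls every term separately. No inactive group is selected, and every group with $\|m_v\|_2^2>10\rho^2$ is selected. The square roots of all the unnormalized Sobol indices are estimated within $\sqrt{10}\rho$.

### 3.1 Rate of convergence

We now specialize to Sobolev kernels.

**(S)** All variables have the same kernel and the same law $P$, which has a continuous density on $[0,1]$. The space $\mathcal H_{0a}$ consists of the centered functions of the Sobolev space $W_2^\alpha[0,1]$, with an equivalent norm, where $\alpha\ge1$ is an integer. For some $\beta\ge1$,
$$\min\{P(I): I\subset[0,1]\text{ an interval of length }h\}\asymp h^\beta,\qquad 0<h\le1 .$$

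This covers the Brownian kernel $(1+\min(x,x'))/2$ and the Matérn kernels of half-integer index. The uniform law has $\beta=1$, triangular laws have $\beta=2$, and the Beta$(a,b)$ law with $a,b\ge1$ has $\beta=\max(a,b)$. Put
$$\kappa=1+\frac{2\alpha-1}\beta,\qquad R_n(x)=\Big(\frac{\log^{r-1}n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac{\log d}n+\Big(\frac{\Delta x}{n}\Big)^\kappa .$$

**Theorem 2.** *Assume (S), $r\ge2$, $1\le\Delta\le s\le\sqrt d$, $d\ge d_0$ and $s\lambda_n^2\log n\le c_1$. The constants $d_0$, $c$ and $C$ depend only on $r$, the kernel and $P$. The lower bounds are for standard Gaussian errors independent of $X$, and the upper bound is for all errors satisfying (1).*

*(i) With the infimum taken over all estimators,*
$$c\,s\,R_n\Big(\frac{\log d}{\log\log d}\Big)\le\inf_{\widetilde f}\sup_{m\in\mathcal F(s,\Delta)}E\|\widetilde f-m\|_2^2\le C\,s\,R_n\big(\log d+\log^{r-1}n\big).$$

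*(ii) Inequality (5) holds on $\mathcal F_\rho(s,\Delta)$, with probability at least $1-1/n$, when $\rho^2\ge CR_n(\log d+\log^{r-1}n)$. Conversely, for every $B\ge1$ there is $c_B>0$ such that $\rho^2\le c_BR_n(\log d)$ implies*
$$\inf_{\widetilde f}\sup_{m\in\mathcal F_\rho(s,\Delta)}P\big(\|\widetilde f-m\|_2^2>Bs\rho^2\big)\ge\frac12 .$$

*(iii) If $r=2$, or if $\log d\ge\log^{r-1}n$, then $R_n(\log d+\log^{r-1}n)\asymp R_n(\log d)$.*

**Remark 3.** In the cases of (iii), $R_n(\log d)$ is, up to constants, the smallest value of $\rho^2$ at which the oracle inequality is possible. Under exact sparsity a factor $(\log\log d)^\kappa$ remains open in the third term. For $r\ge3$ and smaller $d$, a power of $\log n$ also remains open in that term. The choice of $\rho$ uses $\Delta$, and we do not study adaptation.

**Remark 4.** Take triangular inputs, $\alpha=1$, $\Delta=s$, and $d$ polynomial in $n$. Up to logarithms, the minimax rate is
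$$s\,n^{-2/3}+s\,(s/n)^{3/2}.$$
The new term dominates for $s>n^{5/9}$. Consistency ends at $s=n^{3/5}$, whereas (2) would allow $s$ up to $n^{2/3}$.

**Remark 5.** For uniform inputs $\kappa=2\alpha$, and the new term matters when $\log d$ is a power of $n$. With $\Delta=s$, it tends to zero exactly when $s(\log d/n)^{2\alpha/(2\alpha+1)}\to0$. So the rate of Meier et al. (2009), which is suboptimal for additive models, gives the boundary of consistency for interaction models, up to logarithms.

At the other extreme, $\kappa\to1$ as $\beta\to\infty$. Hence the power of $\Delta L/n$ in Remark 1 cannot be improved using the eigenvalues alone.

### 3.2 Consequence for the ridge group sparse bounds

Let $\lambda_{n,v}=\max(\nu_{n,v},\sqrt{d/n})$. For $m\in\mathcal F$, Corollary 1 of Kamari et al. (2020) and Corollary 2.1 of Huet and Taupin (2017) bound the squared $L^2$ error of the ridge group sparse estimator by a constant times $\sum_{v\in S_m}\lambda_{n,v}^2$.

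**Proposition 1.** *Let $d=\lceil\frac58\log_2n\rceil$ and allow all groups. Let $X_1$ be triangular on $[0,1]$, with the Brownian kernel. Let $X_2,\dots,X_d$ be uniform on $\{-1,1\}$, with $k_{0a}(x,x')=xx'$. Let the errors be independent of $X$ and standardized, with density proportional to $\exp(-c|x|^\vartheta)$, where $2\le\vartheta<48/23$.*

*Then the hypotheses of Huet and Taupin hold for $\vartheta=2$, those of Kamari et al. hold for $\vartheta>2$, and $\sum_v\lambda_{n,v}^2=O(n^{-1/24})$. However, for some $c>0$,*
$$\inf_{\widetilde f}\sup_{m\in\mathcal F}P\Big(\|\widetilde f-m\|_2^2>c\,\frac{n^{1/16}}{\log^3n}\Big)\longrightarrow1 .$$

Thus no estimator satisfies these two $L^2$ bounds with a constant free of $d$. The proposition makes no claim about the bounds in empirical norm in those papers.

## 4 Main arguments of the proofs

### 4.1 Sketch of the proofs

The lower bound comes from functions of the form
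$$\psi(x_a)\sum_{i=1}^{\Delta}\pm\chi(x_{b_i}),$$
where $\psi$ vanishes outside a set of probability $\eta$. Only about $n\eta$ observations depend on such a function. Identifying the variables $b_i$ requires information of order $\Delta\log d$. If each useful observation carried a bounded amount of information, identification would fail for $\eta\asymp\Delta\log d/n$. Each term would then contribute $\|\psi\|_2^2\asymp\eta^\kappa$ to the risk.

The signal-to-noise ratio on the support of $\psi$ is large, however, and an observation can carry information of order $\log\Delta$. We reduce this amount by adding further interactions with $x_a$, which act as noise.

For the upper bound, the current residual acts as noise when a group $v$ is updated. The terms disjoint from $v$ contribute only their variance. The terms that meet $v$ may concentrate where a test function is large, but there are at most $r\Delta$ of them. We control these by their $L^4$ norms. The error is then halved at each stage until it reaches $\rho$.

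#### 4.1.1 Comparison with related works

- Kamari et al. (2020) use the estimate $Eg^4\le C\|g\|_2^2$ in Step 2 of the proof of their Lemma 6. It holds for sums of independent, centered, bounded terms with $\|g\|_2\le1$. For the function displayed above, $Eg^4\ge\|g\|_2^4/\eta$, and the estimate fails.
- The squared sup-norm of that function is at least of order $\Delta\eta^{\kappa-1}$. This is the ratio of the third term of our rate to the second. A global bound on $m$ therefore excludes these functions when they would matter.
- Iterating on fresh samples goes back at least to Gross (2011). Nakos et al. (2019) halve a coordinatewise error in this way for sparse Fourier transforms, and Prasad et al. (2020) use robust means within an iteration.
- Bounding the information by a channel capacity is standard in sparse recovery (Wang et al., 2010). The superposition of scales used for Theorem 2(ii) is adapted from Do Ba et al. (2010).

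### 4.2 Estimation of a mean vector

**Theorem 3** (Lugosi and Mendelson, 2019; Hopkins, 2020). *There is a universal constant $C$ such that, for $x\ge1$ and $N\ge Cx$, some polynomial-time estimator $\widehat\mu$ has the following property. For i.i.d. vectors $Z_1,\dots,Z_N$ in a Euclidean space, with mean $\mu$ and covariance $\Sigma$,*
$$P\Big(\|\widehat\mu-\mu\|^2>C\,\frac{\operatorname{tr}\Sigma+x\|\Sigma\|}{N}\Big)\le e^{-x}.$$
*The estimator depends only on $x$ and the data.*

### 4.3 Fano's inequality

We use the version for approximate recovery (see Duchi and Wainwright, 2013).

**Lemma 1.** *Let $V_1,\dots,V_Q$ be orthogonal closed subspaces of $L^2(P_X)$. In each $V_i$, take $M\ge2$ functions $f_{i,1},\dots,f_{i,M}$ at mutual distance at least $2\delta$. Let $m=\sum_if_{i,\xi_i}+m'$, where the labels $\xi_i$ are independent and uniform, and $m'$ is a random function orthogonal to every $V_i$. Let $I$ be the mutual information between the labels and the sample. Then every estimator satisfies*
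$$P\big(\|\widetilde f-m\|_2^2\le Q\delta^2/4\big)\le\frac{6(I+1)}{Q\log M}.$$

*Proof.* Estimate $\xi_i$ by the label of the function closest to the projection of $\widetilde f$ on $V_i$. Each wrong label contributes at least $\delta^2$ to the loss. On the event considered, at least $3Q/4$ labels are therefore correct.

Let $p$ be the probability of having that many correct labels. If the labels were independent of the sample, Chernoff's bound would make this probability at most $\exp\{-Q\,\mathrm{kl}(3/4,1/M)\}\le M^{-Q/6}$, where kl is the binary relative entropy. Data processing gives $I\ge p(Q/6)\log M-\log2$. $\square$

In particular, suppose that
$$I+1\le\tfrac1{24}Q\log M \tag{6}$$
and that $m$ lies in a given class with probability at least $3/4$. Then, for some member of the class, the loss exceeds $Q\delta^2/4$ with probability at least $1/2$.

## 5 Proof of Theorem 1

Constants $c$ and $C$ may change from line to line. They never depend on $C_1$ or $c_1$.

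### 5.1 Intermediate lemmas

**Lemma 2.** *Let $g=\sum_ug_u\in\mathcal H$ and $\phi\in\mathcal H_v$. Then*
$$E(g^2\phi^2)\le2^{r}\Big\{\|g\|_2^2\|\phi\|_2^2+\sum_{u:\,u\cap v\ne\emptyset}E(g_u^2\phi^2)\Big\}.$$

**Lemma 3.** *Assume (A$_\kappa$). For $v\in\mathcal P$, $f\in\mathcal H_v$ and $n^{-1/2}\le t\le1$,*
$$\sum_{\ell:\,\omega_{v,\ell}>t^2}\phi_{v,\ell}^2\le CL_\kappa t^{-2/\kappa},\qquad \|f\|_4^2\le Ct^{-1/\kappa}|f|_t^2 .$$

### 5.2 The induction

If $\rho\ge1$, then $\widehat f=0$ and (4) is immediate. Assume $\rho<1$ and $C_1\ge1$. In both cases of the theorem $\rho^2\ge C_1\lambda_n^2$. Hence $J\le C\log n$ and $D(t_j)\le n\nu_n^2$.

For integers $i\ge0$ we have $(i+1)^2\le4^i$ and $(i+1)^2\le C4^{i/\kappa}$. For $C_1$ large, $n_j$ is therefore large enough for Theorem 3, and
$$n_j\ge c\,n\max\Big\{\frac1{\log n},\ \Big(\frac\rho{t_j}\Big)^{2},\ \Big(\frac\rho{t_j}\Big)^{2/\kappa}\Big\}. \tag{7}$$
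In case (b) we take $\kappa=1$ here.

Write $w_v=w_v(m)$. We prove by induction on $j$ that
$$f_v^j\in E_v(t_j),\qquad |m_v-f_v^j|_{t_j}^2\le11\min\big(t_j^2,|m_v|_{t_j}^2\big)\le11t_j^2w_v\qquad\text{for all }v. \tag{8}$$
The last inequality holds because $t_j\ge\rho$. The case $j=0$ follows from $t_0\ge1$.

Suppose that (8) holds at stage $j-1$, and condition on the earlier subsamples. Put $t=t_j$ and $g=m-f^{j-1}$. Then $|g_u|_t^2\le44t^2w_u$, so
$$\|g\|_2^2\le44st^2,\qquad \sum_{u:\,u\cap v\ne\emptyset}|g_u|_t^2\le44r\Delta t^2. \tag{9}$$

**Step 1: the mean estimates.** Fix $v$, and let $\Pi$ be the projection on $E_v(t)$. By orthogonality, $EZ_i$ is the coordinate vector of $\Pi g_v=\Pi m_v-f_v^{j-1}$. Let $\Sigma$ be the covariance of $Z_i$. For $\phi\in E_v(t)$ with $\|\phi\|_2=1$, we have $|\phi|_t^2\le2$ and
$$E\big\{(Y-f^{j-1}(X))^2\phi^2\big\}\le1+E(g^2\phi^2).$$

In case (a), Lemma 3 gives
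$$E(g_u^2\phi^2)\le\|g_u\|_4^2\|\phi\|_4^2\le Ct^{-2/\kappa}|g_u|_t^2.$$
By Lemma 2 and (9),
$$\|\Sigma\|\le C\big(1+st^2+\Delta t^{2-2/\kappa}\big).$$
Next, sum Lemma 2 over the eigenfunctions in $E_v(t)$ and use the first bound of Lemma 3. This gives
$$\operatorname{tr}\Sigma\le C\big\{(1+st^2)D(t)+\Delta L_\kappa t^{2-2/\kappa}\big\}.$$
Since $D(t)+L\le n\lambda_n^2$, the three lower bounds in (7) yield
$$\frac{\operatorname{tr}\Sigma+2L\|\Sigma\|}{n_jt^2}\le C\Big\{\frac{\lambda_n^2}{\rho^2}+s\lambda_n^2\log n+\frac{\Delta L_\kappa}{n\rho^{2/\kappa}}\Big\}\le C\big(C_1^{-1}+c_1+C_1^{-1/\kappa}\big).$$

In case (b), inequality (3) shows that the squared eigenfunctions in $E_v(t)$ sum to at most $t^{-2}$. By (9), $\|\Sigma\|\le1+44s$ and $\operatorname{tr}\Sigma\le D(t)+44s$. The same ratio is then at most $C(\nu_n^2+sL/n)/\rho^2\le C/C_1$, with a universal $C$.

Choose $C_1$ large and $c_1$ small. By Theorem 3, outside an event of conditional probability at most $|\mathcal P|e^{-2L}\le n^{-2}$,
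$$\|z_v-\Pi m_v\|_2\le t\qquad\text{for all }v. \tag{10}$$

**Step 2: the thresholding.** Assume (10). The function $z_v-\Pi m_v$ lies in $E_v(t)$, so its $\mathcal H_v$-norm is at most 1. The function $m_v-\Pi m_v$ has $L^2$-norm at most $t$ and $\mathcal H_v$-norm at most 1. These two functions are orthogonal for both inner products.

If $v$ is kept, then $\|m_v\|_2>t$, $\|m_v-f_v^j\|_2^2\le2t^2$ and $|m_v-f_v^j|_t^2\le4t^2$.

If $v$ is discarded, the error is $m_v$, and $\|\Pi m_v\|_2\le3t$. Thus $\|m_v\|_2^2\le10t^2$ and $|m_v|_t^2\le11t^2$.

In both cases (8) holds at stage $j$, and (4) holds for $f^j$ with $t$ in place of $\rho$. The total failure probability is at most $J/n^2\le1/n$. Taking $j=J$ proves (4).

Finally, (5) follows by summation. Indeed, the infimum in (5) equals $\sum_v\min(\rho^2,\|m_v\|_2^2)$, which is at most $\rho^2\sum_vw_v$. $\square$

### 5.3 Proofs of the intermediate lemmas

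*Proof of Lemma 2.* For $w\subset v$, put $G_w=\sum_{u:\,u\cap v=w}g_u$. Then $g^2\le2^r\sum_wG_w^2$.

Take $u\ne u'$ with the same intersection with $v$. Some variable outside $v$ belongs to exactly one of them, and integrating it gives $E(g_ug_{u'}\phi^2)=0$. Hence $E(g^2\phi^2)\le2^r\sum_uE(g_u^2\phi^2)$. If $u\cap v=\emptyset$, independence gives $E(g_u^2\phi^2)=\|g_u\|_2^2\|\phi\|_2^2$. $\square$

*Proof of Lemma 3.* Put $\theta=1/\kappa$. For one variable, call block $j\ge0$ the set of eigenvalues in $(4^{-j-1},4^{-j}]$. By (A$_\kappa$), the squared eigenfunctions of this block sum to at most $C4^{j\theta}$.

A product of eigenvalues from blocks $(j_a)_{a\in v}$ can exceed $t^2$ only if $\sum_aj_a<\log_2(1/t)$. Summing over such blocks gives $Ct^{-2\theta}\log^{r-1}n$. This proves the first bound for $\kappa>1$. For $\kappa=1$ it follows from (3).

For the second bound, first take $f=\sum_\ell c_\ell\phi_{a,\ell}$ in one variable. Let $f_j$ be its part in block $j$, and put $b_j=2^{j\theta/2}\|f_j\|_2$. Since $\|f_j\|_\infty\le C2^{j\theta}\|f_j\|_2$,
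$$Ef^4\le24\sum_{j_1\le\dots\le j_4}\|f_{j_1}\|_\infty\|f_{j_2}\|_\infty\|f_{j_3}\|_2\|f_{j_4}\|_2\le C\sum_{j_1\le\dots\le j_4}2^{-\theta(j_4-j_1)/2}\,b_{j_1}b_{j_2}b_{j_3}b_{j_4}.$$
Bound each product by the average of the fourth powers. Given one index and the value $k=j_4-j_1$, there are at most $(k+1)^3$ choices for the other indices. Therefore $Ef^4\le C\sum_jb_j^4$, and
$$\|f\|_4^2\le C\sum_\ell\omega_{a,\ell}^{-\theta/2}c_\ell^2 . \tag{11}$$

For several variables, write $f=\sum_\ell\phi_{a,\ell}(x_a)f_\ell(x_{v\setminus a})$. Apply (11) in $x_a$, then the triangle inequality in $L^2$ of the other variables. This gives $\|f\|_4^2\le C\sum_\ell\omega_{a,\ell}^{-\theta/2}\|f_\ell\|_4^2$. By induction, (11) holds on $\mathcal H_v$. To conclude, use $\omega^{-\theta/2}\le t^{-\theta}(1+t^2/\omega)$. $\square$

## 6 Proof of Theorem 2

### 6.1 Intermediate lemmas

**Lemma 4.** *Assume (S).*

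*(a) Condition (A$_\kappa$) holds.*

*(b) For every $0<\eta\le1$, the unit ball of $\mathcal H_{0a}$ contains a function $\psi$ with $P(\psi\ne0)\le\eta$ and $\|\psi\|_2^2\ge c\eta^\kappa$.*

*(c) For every $N\ge1$, there are $h_1,\dots,h_N\in\mathcal H_{0a}$ with disjoint supports such that $\|h_j\|_2=1$, $\|h_j\|_\infty^2\le CN$ and $\|h_j\|_{\mathcal H_{0a}}\le CN^\alpha$.*

*(d) We have $\omega_{a,\ell}\asymp\ell^{-2\alpha}$ and $\nu_n^2\asymp(n^{-1}\log^{r-1}n)^{2\alpha/(2\alpha+1)}$.*

We now define the priors. Choose a variable $a$, and a function $\psi$ in the unit ball of $\mathcal H_{0a}$ with $P(\psi\neq0)\le\eta$. For $i\le q$ and $k\le K$, choose distinct groups $u_{ik}$ not containing $a$. Choose functions $\chi_{ik}$ in the unit balls of $\mathcal H_{u_{ik}}$, all with the same $L^2$-norm $\gamma$. A *star* is the random function
$$F(x)=\psi(x_a)\sum_{i=1}^qe_i\chi_{ik_i}(x),$$
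whose labels $(e_i,k_i)$ are independent and uniform on $\{-1,1\}\times\{1,\dots,K\}$. It satisfies $EF(x)^2\le q$ for every $x$. It fits Lemma 1 with
$$M=2K,\qquad\delta^2=\gamma^2\|\psi\|_2^2/2 .$$

**Lemma 5.** *Let $G$ be a random regression function that vanishes outside a fixed set of probability at most $\eta$, with $EG(x)^2\le V$ for all $x$. Let the errors be $\sigma\varepsilon$, where $\varepsilon$ is independent of $X$ and has variance 1 and a bounded density. Then the information between $G$ and the sample is at most*
$$n\eta\big\{C+\tfrac12\log(1+V/\sigma^2)\big\},$$
*where $C$ depends only on that density.*

**Lemma 6.** *Assume (S), standard Gaussian errors, $d\ge d_0$ and $n\eta\le q\log d$. Let $F$ be a star, and let $U$ be a set of $q$ variables not used by it. There is a random function $W=\sum_{b\in U}W_b(x_b)$, independent of $F$, with the following properties.*

- *For each $b\in U$, $W_b\in\mathcal H_{0b}$ and $P(\|W_b\|_{\mathcal H_{0b}}>1)\le1/(4d)$.*
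- *When $m=F+\psi(x_a)W$, the information between the labels of $F$ and the sample is at most $Cn\eta\log\log d$.*

### 6.2 Upper bounds

By Lemma 4, Theorem 1(a) applies when $\rho^2\ge CR_n(\log d+\log^{r-1}n)$. This is the first claim of (ii).

For (i), take equality and project $\widehat f$ on the $L^2$ ball of radius $\sqrt s$. This ball contains $\mathcal F(s,\Delta)$, so the risk is at most $10s\rho^2+4s/n$.

For (iii), only the case $r=2$ and $d<n^{1/(2\alpha+1)}$ needs an argument. Then $\Delta\le n^{1/(4\alpha+2)}$. Since $\kappa\ge1$, the first term of $R_n$ dominates the third on both sides.

### 6.3 Lower bounds

Put $K=\lfloor d^{1/4}\rfloor$. Let $(\omega_1,\phi_1)$ be the leading univariate eigenpair. The assumptions imply $\Delta\log d\le n$. With Gaussian errors, comparison with $m=0$ gives $I\le\frac n2E\|m\|_2^2$. Each step below shows that the loss exceeds the stated amount with probability at least $1/2$, for some member of the class.

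**Step 1: the term $\log d/n$.** Take $s$ disjoint sets of $K$ variables. In each set choose a variable $b$ and a sign uniformly at random, and include the term $\pm t\phi_1(x_b)$, where $t^2=c\log d/n$.

For small $c$, the resulting function is in $\mathcal F(s,1)$, and (6) holds with $Q=s$ and $M=2K$. The loss is at least $cs\log d/n$.

**Step 2: the term $\nu_n^2$.** By Step 1, we may assume that $n\nu_n^2$ exceeds a large constant. Put $t=\nu_n/2$ and $D'=\lceil nt^2\rceil$. By the definition of $\nu_n$, the groups of some order between 1 and $r$ satisfy $\dim E_v(t)\ge D'$.

Take $s$ disjoint groups of that order. In each, give $D'$ eigenfunctions of $E_v(t)$ independent coefficients $\pm\delta$, where $\delta^2=ct^2/D'$. The resulting function is in $\mathcal F(s,1)$, and $I\le csD'/2$. For small $c$, (6) holds with $Q=sD'$ and $M=2$. The loss is at least $cs\nu_n^2$.

**Step 3: the third term in (i).** For $\Delta=1$ this term is covered by Step 1. Otherwise, put
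$$q=\lfloor\Delta/2\rfloor,\qquad\eta=\frac{c\,q\log d}{n\log\log d}.$$
Take $\psi$ from Lemma 4(b). Let the groups $u_{ik}$ be single variables, with $\chi_{ik}=\sqrt{\omega_1}\phi_1$.

Let $m$ be the sum of $\lfloor s/\Delta\rfloor$ independent copies of $F+\psi W$ from Lemma 6, placed on disjoint sets of variables. This uses at most $2sK\le d$ variables. With probability at least $3/4$, $m\in\mathcal F(s,\Delta)$.

The copies are independent. By the chain rule, $I$ is at most the sum, over the copies, of the information on the labels of one copy given all the other copies. These can be subtracted from the data, so Lemma 6 gives
$$I\le C\lfloor s/\Delta\rfloor\, n\eta\log\log d .$$
For small $c$, (6) holds with $Q=q\lfloor s/\Delta\rfloor\ge s/6$ and $M=2K$. The loss is at least $cs\eta^\kappa$. Together with Steps 1 and 2, this proves (i).

**Step 4: the converse in (ii).** Choose an integer $p$ with $4^p>32B(p+2)$. By Steps 1 and 2, it suffices to treat the case
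$$\rho^2\le3c_B(\Delta\log d/n)^\kappa,\qquad\Delta\ge p+2.$$
Put $q=\lfloor\Delta/(p+2)\rfloor$ and $\eta=cq\log d/n$. Use the functions $\chi_{ik}$ of Step 3. If $c_B$ is small, the function in Lemma 4(b) can be scaled down so that $\gamma\|\psi\|_2=2^p\rho$.

Let $T=\lceil\log_2(2q)\rceil$. Take independent stars $F_0,\dots,F_{T-1}$ that share $a$ and $\psi$ and otherwise use disjoint variables. Denote their labels by $\xi^0,\dots,\xi^{T-1}$. Consider an auxiliary sample $\mathcal D$ with regression function $\sum_{j<T}2^{-j}F_j$ and Gaussian errors of standard deviation $2^{-T}$. The chain rule and Lemma 5 give
$$\sum_{j<T}I\big(\xi^j;\mathcal D\mid\xi^0,\dots,\xi^{j-1}\big)\le n\eta\big\{C+\tfrac12\log(1+2q4^T)\big\}\le Cn\eta T .$$
Fix an index $j$ whose term is at most $Cn\eta$.

Subtract the earlier stars from the responses and multiply by $2^j$. The regression function becomes
$$G=\sum_{i=0}^{T-1-j}2^{-i}F_{j+i},$$
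and the error has standard deviation $2^{j-T}\le1$. Adding independent noise cannot increase the information. So, with standard Gaussian errors, a sample from $G$ carries information at most $Cn\eta$ on the labels of $F_j$.

A term of $2^{-i}F_{j+i}$ has RKHS norm at most $2^{-i}$ and $L^2$-norm $2^{p-i}\rho$. Consequently
$$\sum_vw_v(G)\le q\sum_{i\ge0}\min(1,2\cdot4^{p-i})\le q(p+2)\le\Delta .$$
Let $m$ be the sum of $\lfloor s/\Delta\rfloor$ independent copies of $G$ on disjoint variables. This uses at most $2sKT\le d$ variables, and $m\in\mathcal F_\rho(s,\Delta)$.

Apply Lemma 1 to the labels of the leading stars. As in Step 3, $I\le C\lfloor s/\Delta\rfloor n\eta$, and (6) holds for small $c$. Here $Q\ge s/(4(p+2))$ and $\delta^2=4^p\rho^2/2$. Hence $Q\delta^2/4>Bs\rho^2$. $\square$

### 6.4 Proofs of the intermediate lemmas

*Proof of Lemma 4.* (a) Let $f\in\mathcal H_{0a}$, and let $I$ be an interval of length $h$. On $I$, the function $f$ differs from its Taylor polynomial of degree $\alpha-1$ by at most $Ch^{\alpha-1/2}\|f\|_{\mathcal H_{0a}}$.

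Divide $I$ into $2\alpha$ equal pieces. Every second piece contains a point where $f^2\le Ch^{-\beta}\|f\|_2^2$. Lagrange interpolation of the Taylor polynomial at these $\alpha$ separated points gives
$$\|f\|_\infty^2\le C\big(h^{-\beta}\|f\|_2^2+h^{2\alpha-1}\|f\|_{\mathcal H_{0a}}^2\big).$$
Choose $h$ with $h^{\beta\kappa}=t^2$. Then $\|f\|_\infty^2\le Ct^{-2/\kappa}\|f\|_2^2$ on $E_a(t)$, which is (A$_\kappa$).

(b) On each half of an interval $I$ of length $h$, place a rescaled smooth bump with values in $[0,1]$, equal to 1 on a subinterval of length $h/4$. Form a centered difference of the two bumps, with the larger coefficient equal to 1. This function is supported in $I$ and bounded by 1. It has absolute value 1 on an interval of length $h/4$, and its RKHS norm is at most $Ch^{1/2-\alpha}$.

Take $h=c\eta^{1/\beta}$, and choose $I$ with $P(I)\le Ch^\beta\le\eta$. After normalization in $\mathcal H_{0a}$, the squared $L^2$-norm is at least $ch^{2\alpha-1+\beta}\ge c\eta^\kappa$.

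(c) The density is bounded below on some fixed interval. Divide this interval into $N$ equal pieces, apply the same construction to each piece, and normalize in $L^2(P)$.

(d) The density is bounded above, so the min-max principle and the classical Sobolev eigenvalue bound give $\omega_{a,\ell}\le C\ell^{-2\alpha}$. The functions in (c) are orthogonal in both $L^2(P)$ and $W_2^\alpha$, and their span gives the reverse inequality.

The number of $r$-tuples of positive integers with product at most $x$ is of order $x\log^{r-1}x$. Hence $D(t)\asymp t^{-1/\alpha}\log^{r-1}(1/t)$ for small $t$, which gives the order of $\nu_n$. $\square$

*Proof of Lemma 5.* Condition on the design. An observation outside the given set carries no information. An observation inside it has differential entropy at most $\frac12\log\{2\pi e(\sigma^2+V)\}$. Its entropy given $G$ is at least $\log\sigma-C$. The expected number of such observations is at most $n\eta$. $\square$

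*Proof of Lemma 6.* Put $N=\lceil\log^2d\rceil$ and $\tau=cN^{-2\alpha-4}$. With the functions of Lemma 4(c), define
$$W_b=\sqrt\tau\sum_{j\le N}\zeta_{bj}h_j,$$
where the $\zeta_{bj}$ are independent standard Gaussian variables. For small $c$, $\|W_b\|_{\mathcal H_{0b}}\le1$ whenever $\max_j|\zeta_{bj}|\le N$. This fails with probability at most $2Ne^{-N^2/2}\le1/(4d)$.

Write $W(X^{(i)})=\langle\zeta,H_i\rangle$, where $H_i=(\sqrt\tau\,h_j(X_b^{(i)}))_{b,j}$. Then $\|H_i\|^2\le q$ and $EH_iH_i^\top=\tau\,\mathrm{Id}$. Put $\psi_i=\psi(X_a^{(i)})$. Let $\delta_i$ be the distance from $H_i$ to
$$S_i=\operatorname{span}\{H_{i'}:i'<i,\ \psi_{i'}\ne0\}.$$

Given the design, $Y^{(i)}$ has variance at most $1+2q\psi_i^2$. Now condition also on the labels, the earlier errors, and the projection of $\zeta$ on $S_i$. These determine the earlier responses, and they leave $Y^{(i)}$ Gaussian with variance $1+\psi_i^2\delta_i^2$. The chain rule therefore gives
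$$I\le\frac12\sum_iE\log\frac{1+2q\psi_i^2}{1+\delta_i^2\psi_i^2}\le\frac12\sum_iE\Big[\mathbf 1_{\{\psi_i\ne0\}}\log\min\Big(1+2q,\frac{2q}{\delta_i^2}\Big)\Big]. \tag{12}$$

The variable $\|H_i\|^2$ is a sum of $q$ independent terms, each with mean $N\tau$ and bounded by $CN\tau$. By Chebyshev's inequality,
$$P(\|H_i\|^2<qN\tau/2)\le C/q .$$
The space $S_i$ is independent of $H_i$. So the squared norm of the projection of $H_i$ on $S_i$ has mean $\tau E\dim S_i\le\tau n\eta\le\tau q\log d$. By Markov's inequality, it exceeds $qN\tau/4$ with probability at most $4/\log d$.

Outside these two events, $\delta_i^2\ge qN\tau/4$. Since $\psi_i$ is independent of $\delta_i$ and $q\le d$, inequality (12) yields
$$I\le n\eta\Big\{\log\frac8{N\tau}+\Big(\frac Cq+\frac4{\log d}\Big)\log(1+2q)\Big\}\le Cn\eta\log\log d .\qquad\square$$

## 7 Proof of Proposition 1

If $1\in v$, the kernel $k_v$ has the eigenvalues of $k_{01}$, which are of order $\ell^{-2}$. Otherwise it has rank one. Hence $\lambda_{n,v}^2\le Cn^{-2/3}$ for every $v$, and
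$$\sum_v\lambda_{n,v}^2\le C2^dn^{-2/3}\le Cn^{-1/24}.$$

Huet and Taupin require the corresponding sums of tuning parameters to be at most 1, which holds for large $n$. Kamari et al. require a bound $O(n^{2\beta'-1})$ for some $\beta'<1/\vartheta$, which holds with $\beta'=23/48$. Both require $n\lambda_{n,v}^2\ge-C_2\log\lambda_{n,v}$, which follows from $n\lambda_{n,v}^2\ge d\asymp\log n$. All the kernels are bounded by 1.

Now take a star with $a=1$ and $K=1$. Use all the non-empty groups $u\subset\{2,\dots,d\}$, with $\chi_u=\prod_{b\in u}x_b$. Then $\gamma=1$, $q=2^{d-1}-1\asymp n^{5/8}$, and the star belongs to $\mathcal F$. Put $\eta=q/(n\log^2n)$, and take $\psi$ from Lemma 4(b), with $\alpha=1$, $\beta=2$ and $\kappa=3/2$.

Lemma 5 gives $I\le Cq/\log n$. By Lemma 1, with probability tending to one under this prior, the loss of any estimator exceeds
$$c\,q\,\eta^{3/2}\asymp\frac{n^{1/16}}{\log^3n}.\qquad\square$$
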